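# Pulsed Population Sizes: Optimal Size Control for the NSGA-II

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Krejca, and Wietheger showed that doubling the population of the NSGA-II at regular intervals speeds it up by a nearly linear factor. With a well-chosen interval, their algorithm covers the Pareto front of OneMinMax in $O(n\log^2 n)$ evaluations, and that of OneJumpZeroJump with gap size $k$ in $O(n^k\log^2 n)$ evaluations. We show that controlling the population size can achieve much more. We propose the *pulsed NSGA-II*, whose population grows when it meets a rarely seen dominated objective value and then shrinks again. It has no size parameters and leaves variation and selection unchanged. It solves OneMinMax in $O(n\log n)$ expected evaluations and OneJumpZeroJump in $O(k^3n^{\theta}\log^2 n)$. For fair parent selection, $\theta\approx1.55$ if $k=2$, $\theta\approx2.10$ if $k=3$, and $\theta=k/\log_2(2+2/e)\approx0.69k$ if $k\ge4$. For every constant $k$, we prove that no rule for the population size achieves a smaller exponent in this setting, even if it knows the problem. Rules that fix the sizes in advance need $\Omega(n^k)$ evaluations.

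## 1 Introduction

The NSGA-II [Deb et al., 2002] is the most widely used multi-objective evolutionary algorithm (MOEA). Its population must be large enough to hold the Pareto front, but each member costs one evaluation per iteration. With a static population size, it therefore needs $\Theta(n^2\log n)$ evaluations on OneMinMax (OMM) and $\Theta(n^{k+1})$ on OneJumpZeroJump ($\mathrm{OJZJ}_k$) with constant $k$ [Zheng and Doerr, 2023; Doerr and Qu, 2023a; 2023b].

Doerr, Krejca, and Wietheger [2025] removed most of this overhead. Their *dynamic NSGA-II* doubles its population every $\tau$ evaluations. For the best $\tau$, it needs $O(n\log^2n)$ evaluations on OMM and $O(n^k\log^2n)$ on $\mathrm{OJZJ}_k$. A variant with a second tuned parameter saves a logarithmic factor, and a parameter-free variant based on concurrent runs loses one. Since bit-wise mutation flips $k$ given bits with probability about $n^{-k}$, it appears that only logarithmic factors are left to gain. We show that the exponent itself can be lowered.

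**Our contribution.** We propose the *pulsed NSGA-II* (Algorithm 1). It differs from the dynamic NSGA-II only in how it sets the population size, and its rule does not depend on $n$, $k$, or the problem.

The rule exploits that an iteration which doubles the population discards nobody. During several consecutive doublings, individuals inside a fitness valley survive and multiply. This is expensive, so the algorithm allows the more growth the rarer the dominated objective value that triggered it.

On OMM, the pulsed NSGA-II needs $O(n\log n)$ evaluations, in expectation and with high probability (Theorem 2). On $\mathrm{OJZJ}_k$, it needs $O(k^3n^\theta\log^2n)$ expected evaluations (Theorem 5), where

$$\theta=\max\Big\{\frac{k}{1+\alpha},\;k-\alpha(k-1)\Big\}\tag{1}$$

and $\alpha>0$ is a constant determined by the parent selection. This improves the earlier bounds by a factor of $n^{\Omega(k)}$ for all $k\in[2..\lfloor n/2\rfloor]$, under the same general assumption on variation. For fair selection, where each parent is mutated once, $\alpha=\log_2(1+1/e)\approx0.452$.

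For fair selection and constant $k$, we prove that the exponent (1) is optimal among *all* rules for the population size (Theorem 8 and Corollary 9). We also show that feedback from the run is necessary. Every schedule fixed in advance, including the dynamic NSGA-II with any parameters, needs $\Omega(n^k)$ evaluations.

| Algorithm | Tuned parameters | OMM | $\mathrm{OJZJ}_k$, $k$ constant |
|---|---|---|---|
| static | $N$ | $\Theta(n^2\log n)$ | $\Theta(n^{k+1})$ |
| dynamic | $\tau$ | $O(n\log^2n)$ | $O(n^k\log^2n)$ |
| dynamic, longer initial phase | $\tau$, $N_{\max}$ | $O(n\log n)$ | $O(n^k\log n)$ |
| dynamic, concurrent runs | none | $O(n\log^3n)$ | $O(n^k\log^3n)$ |
| **pulsed** (Theorems 2, 5) | none | $O(n\log n)$ | $O(n^\theta\log^2n)$ |
| **any size rule** (Corollary 9) | | | $\Omega(n^\theta/\log^{k+2}n)$ |
| **any fixed schedule** (Corollary 9) | | | $\Omega(n^k)$ |

*Table 1: Evaluations until the Pareto front is covered. Rows 2–4 are from [Doerr et al., 2025]. Rows 2 and 3 hold with high probability, the others in expectation. The last two rows assume fair selection.*

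## 2 Related Work

The closest work is [Doerr et al., 2025]. We reuse two of its ideas: to fill the front by doubling phases of about equal cost, and to precede them by a long period with a small population. Opris [2026] ties the population size of the NSGA-II to the number of non-dominated objective values and proves speed-ups on a hill-climbing benchmark. Neither work uses growth to cross fitness valleys.

Other changes to a MOEA also give $O(n\log n)$ on OMM, for example diversity-based parent selection [Covantes Osuna et al., 2020] or an archive combined with one-point crossover [Bian et al., 2024].

On $\mathrm{OJZJ}_k$, speed-ups are known from heavy-tailed mutation [Doerr and Qu, 2023a]. They are also known from letting dominated solutions survive, through stochastic population update [Bian et al., 2023] or aging [Li et al., 2025]. The strongest bound of this kind that we know is $O(n^k\min\{1,(c/k)^{k-1}\})$ for a constant $c$, and it additionally uses an archive and crossover [Ren et al., 2025]. None of these guarantees is below $2^{-O(k)}(n/k)^k$. With fair selection, Theorem 5 is asymptotically smaller for every $k=o(n)$.

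Crossover combined with a diversity mechanism can reduce the dependence on $k$ to a factor $2^{O(k)}$ [Ren et al., 2024], which is faster than our algorithm for larger $k$. That approach changes both variation and selection, whereas we ask what the population size alone can do.

Several of our ingredients have predecessors. Oscillating population sizes appear in the saw-tooth genetic algorithm [Koumousis and Katsaras, 2006]. Counting how often objective values occur is the idea of frequency fitness assignment [Weise et al., 2014], where the counts replace the fitness. Spending extra effort on rare partial successes is the principle of splitting methods [Kahn and Harris, 1951]. Our lower bound follows lineages, in the spirit of the family trees of Witt [2006].

## 3 Preliminaries

We write $[a..b]$ for the integers from $a$ to $b$, and $\log$ for $\log_2$. We maximize $f=(f_1,f_2)\colon\{0,1\}^n\to\mathbb R^2$ and assume that $n$ is sufficiently large. An individual $x$ *strictly dominates* $y$ if $f(x)\ge f(y)$ componentwise and $f(x)\neq f(y)$. An individual that nothing strictly dominates is *Pareto-optimal*, and the values of these individuals form the *Pareto front*.

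Let $|x|_1$ and $|x|_0$ be the numbers of ones and zeros of $x$. We call $|x|_1$ the *position* of $x$. Populations are multisets. A population *contains a position* if one of its members has that position.

**The OneMinMax benchmark** [Giel and Lehre, 2010] is $f(x)=(|x|_1,|x|_0)$. All positions are Pareto-optimal.

**The OneJumpZeroJump benchmark** [Doerr and Zheng, 2021], for $k\in[2..\lfloor n/2\rfloor]$, has

$$f_1(x)=\begin{cases}k+|x|_1&\text{if }|x|_1\le n-k\text{ or }x=1^n,\\ n-|x|_1&\text{otherwise,}\end{cases}$$

and $f_2$ is the same with zeros and ones exchanged. The Pareto-optimal positions are $0$, $n$, and the *inner* positions $[k..n-k]$. At each of them, $f(x)=(k+|x|_1,k+|x|_0)$.

The other $2k-2$ positions are *valley* positions, with values $(z,k+z)$ or $(k+z,z)$ for $z\in[1..k-1]$. A valley individual is strictly dominated by every inner individual, and by the extreme string ($0^n$ or $1^n$) on the opposite side. Distinct positions have distinct values.

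**Runtime.** The runtime $F$ is the number of evaluations until the values of the parent population first include the Pareto front.

**Empty intervals.** Let $P$ contain $0^n$ and $1^n$. An *empty interval* of $P$ is an interval $[u..u']$ whose ends are consecutive among the Pareto-optimal positions contained in $P$. Its length is $u'-u$.

## 4 The NSGA-II with a Variable Population Size

The initial population $P_0$ is uniformly random. In iteration $t$, the population $P_t$ of size $N_t$ creates $N_t$ offspring. Parents and offspring form the *combined population* $R_t$. A *size rule* then chooses $N_{t+1}\in[1..2N_t]$, and $P_{t+1}=\mathrm{select}(R_t,N_{t+1})$.

A size rule also chooses $N_0$. It may be randomized and may depend on the problem and on the entire history, including $R_t$. It is *oblivious* if all sizes are fixed before the run.

**Computing the offspring.** We adopt the assumption of Doerr et al. [2025]. There is a constant $q\in(0,1]$ such that, given any history, each parent is chosen for bit-wise mutation with probability at least $q$. After this choice, each chosen parent is copied, and each bit of the copy is flipped independently with probability $1/n$. Any remaining offspring may be created arbitrarily, for example by crossover. *Fair selection* is the case in which each parent is mutated exactly once. We set

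$$\alpha=\log(1+1/e)\ \text{ for fair selection},\qquad \alpha=q/4\ \text{ otherwise},$$

and define $\theta$ by (1). Note that $1<\theta\le k-\alpha k/2$.

**Non-dominated sorting.** The procedure $\mathrm{select}(R,N)$ splits $R$ into fronts by repeatedly taking out the individuals that no remaining individual strictly dominates. It accepts fronts in this order while they fit. The first front that does not fit is reduced to the remaining capacity.

**Crowding distance.** For each objective, sort this front, with ties in any order. The first and last individual receive $\infty$. Each other individual receives the difference between the values of its two neighbors, divided by the range of the objective in the front (or $0$ if the range is $0$). The *crowding distance* is the sum over both objectives. As in [Doerr et al., 2025], we use the *current* crowding distance [Kukkonen and Deb, 2006; Zheng and Doerr, 2025]: individuals of smallest distance are removed one at a time, and the distances are updated after each removal.

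## 5 The Pulsed NSGA-II

The pulsed NSGA-II works in *epochs* $\ell=4,5,\dots$ Each epoch has a search stage and a spread stage.

```
Algorithm 1: The pulsed NSGA-II

 1  P := 8 individuals drawn uniformly at random
 2  for ℓ = 4, 5, 6, ... do
 3      set all counters c(·,·) to 0                      // search stage
 4      repeat ℓ·2^ℓ times                                // one round
 5          L := 0
 6          loop
 7              R := P ∪ offspring(P)
 8              for each distinct objective value v of an
                individual strictly dominated within R do
 9                  c(v,|R|) := c(v,|R|) + 1
10                  L := max{L, 2^ℓ / c(v,|R|)}
11              if |R| ≤ L then P := R
12              else P := select(R, 8) and end the round
13      for i = 4, ..., ℓ do                              // spread stage
14          repeat 2^(ℓ-i) + ℓ times: P := select(P ∪ offspring(P), 2^i)
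15      report P
16      P := select(P ∪ offspring(P), 8)
```

The *search stage* consists of *rounds* that start and end with eight individuals. When a dominated value occurs at a given population size for the $m$-th time in the epoch, the round keeps doubling up to size $2^\ell/m$.

The *spread stage* is the doubling scheme of Doerr et al. [2025] with $\tau=2^\ell$, with each phase extended by $\ell$ iterations. Since the population shrinks afterward, a user who stops the algorithm takes the last reported population. Reported populations never re-enter the search.

In this section, constants depend only on $q$, and each lemma holds conditional on any earlier history. All proofs are in the appendix.

**Lemma 1.** *If $f$ has $V$ objective values outside the Pareto front, then epoch $\ell$ uses $O((1+V\ell)\,\ell2^\ell)$ evaluations.*

### Performance Guarantees for OMM

**Theorem 2.** *The pulsed NSGA-II optimizing OMM satisfies $F=O(n\log n)$, both in expectation and with probability $1-O(1/n)$.*

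This is a factor $\log n$ below the guarantee for the optimally tuned dynamic NSGA-II, and a factor $\log^2n$ below the one for its parameter-free version. It is also the best order possible for unary unbiased algorithms, which need $\Omega(n\log n)$ expected evaluations just to find $1^n$ [Lehre and Witt, 2012].

The proof shows that the search stage finds the extremes and that the spread stage closes all empty intervals. We state both steps for both benchmarks.

**Lemma 3.** *On OMM or $\mathrm{OJZJ}_k$, after any $t$ consecutive iterations, the maxima of $f_1$ and of $f_2$ in the population are both at least $n$ with probability at least $1-2n\exp(-qt/(en))$.*

**Lemma 4.** *There is a constant $C$ with the following property. Suppose that the spread stage of epoch $\ell$ starts with a population containing $0^n$, $1^n$, and, on $\mathrm{OJZJ}_k$, an inner individual. Let $2^\ell\ge Cn$ for OMM and $\mathrm{OJZJ}_2$, and let $2^\ell\ge Cn^2\log n$ for $\mathrm{OJZJ}_k$ with $k\ge3$. Then the reported population covers the Pareto front with probability at least $1-1/n$.*

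### Performance Guarantees for $\mathrm{OJZJ}_k$

**Theorem 5.** *There is a constant $\Gamma\ge1$ such that the following holds. Let $k\in[2..\lfloor n/2\rfloor]$ and*

$$B=\min\big\{n^\theta,\ \Gamma^k\,n\,(n/k)^{k/(1+\alpha)}\big\}.$$

*The pulsed NSGA-II optimizing $\mathrm{OJZJ}_k$ satisfies*

$$E[F]=O(kB\log^2B)=O(k^3n^\theta\log^2n).$$

*With probability $1-O(1/n)$, we have $F=O(kB\log^2(B)\log n)$.*

For fair selection, $\theta=2-\alpha<1.549$ if $k=2$, $\theta=3-2\alpha<2.097$ if $k=3$, and $\theta=k/(1+\alpha)<0.689k$ if $k\ge4$. The second term of $B$ matters only when $k$ grows with $n$.

The exponent has a simple explanation. Under fair selection, each doubling multiplies the number of individuals at a valley position by about $1+1/e=2^\alpha$. Growing to size $T$ thus turns one such individual into about $T^\alpha$. With a budget of about $T$, the algorithm can wait for a step into the valley that has probability $1/T$, and then grow to size $T$. This compensates for the probability $n^{-k}$ once $T^{1+\alpha}\ge n^k$. For small $k$, the second term of (1) takes over, because flipping the last bit is no longer rare enough to make use of all the copies.

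The next lemma quantifies the gain from growth.

**Lemma 6.** *Let the population contain position $u$, and let bit-wise mutation lead from position $u$ to position $u'$ with probability at least $\pi$. Suppose that the next $d\ge0$ iterations are certain to discard nobody. If $d\ge1$, assume $0<u<n$. Then iteration $d+1$ creates an offspring at position $u'$ with probability at least $\frac q{32}\min\{1,\pi2^{\alpha d}\}$.*

The counters grant enough growth to apply this lemma several times within one round. This gives the following result.

**Lemma 7.** *There are constants $C$ and $\Gamma$ such that the following holds with $B$ as in Theorem 5. Let $h\ge3$ be an integer and $2^\ell\ge ChB$. Let $(a,b)$ be one of $(n-k,n)$, $(k,0)$, and $(0,k)$. Suppose that epoch $\ell$ starts with a population containing position $a$ and, if $a=0$, also $1^n$. Then, with probability at least $1-2e^{-h/4}$, some combined population of the search stage contains position $b$.*

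## 6 Bounding the Power of All Size Rules

We now show that no size rule achieves a smaller exponent. In this section and in Appendix D, $k\ge2$ is a constant, hidden constants may depend on $k$, and selection is fair. Hence $2^\alpha=1+1/e$.

**Theorem 8.** *Consider the NSGA-II with fair selection and any size rule on $\mathrm{OJZJ}_k$. Let $M\le\infty$ be an upper bound on its population sizes, and let $1\le T\le n^k$. Then*

$$\Pr[F\le T]=O\Big(\frac{T}{n^k}\min\{T,M,n^{k-1}\}^{\alpha}\log^{k+1}n+\frac1n\Big).$$

*If the rule is oblivious, then $\Pr[F\le T]=O(T/n^k+1/n)$.*

Taking $T=n^\theta/\log^{k+2}n$ in the first bound, and $T=cn^k$ with a small constant $c$ in the second, gives the following.

**Corollary 9.** *With any size rule, $F>n^\theta/\log^{k+2}n$ with probability $1-o(1)$. With any oblivious rule, $E[F]=\Omega(n^k)$.*

Together with Theorem 5, the best expected runtime over all size rules is $n^\theta$ up to logarithmic factors. The pulsed NSGA-II uses large temporary populations. Theorem 8 shows that any polynomial speed-up needs polynomially large ones: with sizes at most $M$, the gain over $n^k$ is at most $M^\alpha$, up to logarithmic factors.

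The proof rests on the fact that a valley individual survives only if all inner individuals do. Keeping a lineage in the valley for $d$ iterations therefore multiplies the number of inner individuals by about $2^d$, while the lineage grows only by about $2^{\alpha d}$. An adaptive rule could choose to continue only unusually favorable lineages. To exclude this, we prove both estimates for all lineages simultaneously.

## 7 Conclusion

A single parameter-free size rule gives the NSGA-II a runtime of $O(n\log n)$ on OMM and lowers the exponent on $\mathrm{OJZJ}_k$ from $k$ to $\theta$. For fair selection and constant $k$, this exponent is optimal, and reaching it requires feedback from the run.

Our lower bound does not cover growing $k$, crossover, or other parent selection schemes, and a polylogarithmic gap remains on $\mathrm{OJZJ}_k$. The question of Doerr et al. [2025] about LeadingOnesTrailingZeros also remains open. On problems with many dominated values, Lemma 1 suggests capping the total growth allowed per search stage.

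## References

- C. Bian, Y. Zhou, M. Li, C. Qian. Stochastic population update can provably be helpful in multi-objective evolutionary algorithms. *IJCAI*, 2023.
- C. Bian, S. Ren, M. Li, C. Qian. An archive can bring provable speed-ups in multi-objective evolutionary algorithms. *IJCAI*, 2024.
- E. Covantes Osuna, W. Gao, F. Neumann, D. Sudholt. Design and analysis of diversity-based parent selection schemes for speeding up evolutionary multi-objective optimisation. *Theor. Comput. Sci.*, 2020.
- K. Deb, A. Pratap, S. Agarwal, T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Trans. Evol. Comput.*, 2002.
- B. Doerr. Probabilistic tools for the analysis of randomized optimization heuristics. In *Theory of Evolutionary Computation*, Springer, 2020.
- B. Doerr, M. S. Krejca, S. Wietheger. Speeding up the NSGA-II via dynamic population sizes. arXiv:2509.01739, 2025.
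- B. Doerr, Z. Qu. A first runtime analysis of the NSGA-II on a multimodal problem. *IEEE Trans. Evol. Comput.*, 2023a.
- B. Doerr, Z. Qu. From understanding the population dynamics of the NSGA-II to the first proven lower bounds. *AAAI*, 2023b.
- B. Doerr, W. Zheng. Theoretical analyses of multi-objective evolutionary algorithms on multi-modal objectives. *AAAI*, 2021.
- O. Giel, P. K. Lehre. On the effect of populations in evolutionary multi-objective optimisation. *Evol. Comput.*, 2010.
- H. Kahn, T. E. Harris. Estimation of particle transmission by random sampling. *Nat. Bur. Standards Appl. Math. Ser.*, 1951.
- V. K. Koumousis, C. P. Katsaras. A saw-tooth genetic algorithm combining the effects of variable population size and reinitialization to enhance performance. *IEEE Trans. Evol. Comput.*, 2006.
- S. Kukkonen, K. Deb. Improved pruning of non-dominated solutions based on crowding distance for bi-objective optimization problems. *CEC*, 2006.
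- P. K. Lehre, C. Witt. Black-box search by unbiased variation. *Algorithmica*, 2012.
- M. Li, W. Zheng, B. Doerr. Scalable speed-ups for the SMS-EMOA from a simple aging strategy. arXiv:2505.01647, 2025.
- A. Opris. Provable speedups from dynamic population sizes in evolutionary algorithms for multiobjective optimization. arXiv:2607.23800, 2026.
- S. Ren, Z. Qiu, C. Bian, M. Li, C. Qian. Maintaining diversity provably helps in evolutionary multimodal optimization. *IJCAI*, 2024.
- S. Ren, Z. Liang, M. Li, C. Qian. A theoretical perspective on why stochastic population update needs an archive in evolutionary multi-objective optimization. arXiv:2501.16735, 2025.
- T. Weise, M. Wan, P. Wang, K. Tang, A. Devert, X. Yao. Frequency fitness assignment. *IEEE Trans. Evol. Comput.*, 2014.
- C. Witt. Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions. *Evol. Comput.*, 2006.
- W. Zheng, B. Doerr. Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II). *Artif. Intell.*, 2023.
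- W. Zheng, B. Doerr. Approximation guarantees for the non-dominated sorting genetic algorithm II (NSGA-II). *IEEE Trans. Evol. Comput.*, 2025.

## A Mathematical Tools

The following lemma is essentially due to Zheng and Doerr [2025] for OMM and to Doerr et al. [2025] for $\mathrm{OJZJ}_k$. We repeat their argument because we need it for combined populations of any size.

**Lemma 10.** *Let $8\le N\le|R|$ and $P=\mathrm{select}(R,N)$, on OMM or $\mathrm{OJZJ}_k$.*

*(a) Each objective has the same maximum in $P$ as in $R$. In particular, $0^n$ and $1^n$ are never lost.*

*(b) If $R$ contains $0^n$ and $1^n$, then each empty interval of $P$ is an empty interval of $R$ or has length at most $4n/N$. In particular, if such an $R$ contains an inner individual, then so does $P$.*

*Proof.* Both maxima are attained in the first front. If this front fits, it survives completely. Otherwise, at least $N+1$ of its members are present at each removal, and at most four of them have infinite crowding distance. So an individual that is last in one of the sortings is never the one removed. This proves (a).

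In (b), the first front consists exactly of the Pareto-optimal members of $R$, and both objectives have range $n$ throughout. The finite crowding distances sum to at most $4$. Hence each removed individual has distance at most $4/(N-3)$.

Let $[u..u']$ be an empty interval of $P$ but not of $R$. The last Pareto-optimal individual removed from its interior had distance $2(u'-u)/n$. Thus $u'-u\le2n/(N-3)\le4n/N$. The final claim follows from $4n/N<n$. ∎

**Lemma 11.** *Let $X_1,\dots,X_m$ be $0/1$ variables with $\Pr[X_i=1\mid X_1,\dots,X_{i-1}]\ge p$ for all $i$. Then $\Pr[\sum_iX_i\le pm/2]\le e^{-pm/8}$.*

The sum stochastically dominates a $\mathrm{Bin}(m,p)$ variable, so this is the usual Chernoff bound [Doerr, 2020, Theorem 1.10.5]. We also use the Paley–Zygmund inequality: if $Z\ge0$ and $0<E[Z^2]<\infty$, then $\Pr[Z\ge E[Z]/2]\ge E[Z]^2/(4E[Z^2])$.

## B Runtime Guarantees for OMM

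### B.1 Proof of Lemma 1

Lines 13–16 use at most $\sum_{i=4}^\ell(2^\ell+\ell2^i)+2^\ell\le3\ell2^\ell$ evaluations.

Consider a round that ends with limit $L$. Its parent populations have sizes $8,16,\dots$, all at most $\max\{8,L\}$. So it uses at most $16+2L$ evaluations. Either $L=0$, or $L=2^\ell/m$ and some counter reached the value $m$ in this round.

Since $|R|$ is a power of two in $[16..2^{\ell+1}]$, at most $V\ell$ counters are used. Each increases at most once per round and reaches each value at most once. The final limits of all rounds therefore sum to at most

$$V\ell\sum_{m=1}^{\ell2^\ell}\frac{2^\ell}m=O(V\ell^22^\ell).$$

Adding $16$ for each of the $\ell2^\ell$ rounds gives the claim. ∎

### B.2 Proof of Lemma 3

Let $x$ maximize $f_1$ in the population, and let $\Delta=\max\{0,n-f_1(x)\}$. By Lemma 10(a), $\Delta$ never increases.

If $\Delta>0$, then at least $\Delta$ single-bit flips of $x$ increase $f_1$. Indeed, on $\mathrm{OJZJ}_k$ with $0<|x|_0<k$, each of the $n-|x|_0=\Delta$ ones will do. In all other cases, each of the $|x|_0\ge\Delta$ zeros will do.

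So each iteration decreases $\Delta$ with probability at least $q\Delta/(en)$. After $t$ iterations, $\Pr[\Delta\ge1]\le E[\Delta]\le n(1-q/(en))^t$. The same holds for $f_2$, and a union bound finishes the proof. ∎

### B.3 Proof of Lemma 4

By Lemma 10, the assumptions on the population hold throughout the stage. Fix a Pareto-optimal position $a\notin\{0,n\}$. Let $g(P)=0$ if $P$ contains $a$. Otherwise, let $g(P)$ be the number of Pareto-optimal positions in the interior of the empty interval $[u..u']$ around $a$.

Set $p=q/(4e)$ for OMM and $\mathrm{OJZJ}_2$, and $p=q/(en)$ for $k\ge3$. We claim that if $g(P)>0$, then the combined population satisfies $g(R)\le g(P)-1$ with probability at least $p$.

- On OMM, or if $u$ and $u'$ are both inner, the positions $u+1$ and $u'-1$ are Pareto-optimal and interior. As $n-u\ge n/2$ or $u'\ge n/2$, one of them is created with probability at least $q/(2e)$.
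- Otherwise exactly one end is inner. By symmetry, let $u=0$ and $u'>k$. Position $u'-1$ is created with probability at least $q/(en)$. If $k=2$, position $2$ is created from $0^n$ with probability at least $q\binom n2n^{-2}/e\ge q/(4e)$.

Let $P_0,\dots,P_r$ be the populations of the stage, with sizes $N_0=8,\dots,N_r=2^\ell$. Let $X_t=1$ if $g(P_{t-1})=0$ or if the event of the claim occurs in the iteration producing $P_t$. Let $X_t=0$ otherwise. Lemma 10(b) gives

$$g(P_t)\le\max\{g(P_{t-1})-X_t,\ \lfloor8n/N_t\rfloor\}.$$

Since $g(P_0)\le n=8n/N_0$, induction yields

$$g(P_r)\le\max_{0\le s\le r}\Big(\lfloor8n/N_s\rfloor-\sum_{t>s}X_t\Big).$$

So if $g(P_r)>0$, there is an $i\ge3$ with $2^i\le8n$ such that the $X_t$ with $N_t>2^i$ sum to less than $8n/2^i$. For $C>8$ we have $i<\ell$, and the number of these variables is

$$m_i=2^{\ell-i}-1+\ell(\ell-i)\ge\max\{2^{\ell-i},\ \ell(\ell-i)\}.$$

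For large $C$, we have $p2^\ell\ge16n$ and thus $pm_i/2\ge8n/2^i$. By Lemma 11, the sum is too small with probability at most $e^{-pm_i/8}$.

If $p=q/(4e)$, we use $m_i\ge\log(n)\log(C/8)$. If $p=q/(en)$, we use $m_i\ge Cn\log(n)/8$. In both cases, $e^{-pm_i/8}\le n^{-3}$ for large $C$. A union bound over at most $n$ positions $a$ and at most $n$ values of $i$ completes the proof. ∎

### B.4 Proof of Theorem 2

Let $\ell_0$ be minimal with $2^{\ell_0}\ge Cn$, for a large constant $C$. In each epoch $\ell\ge\ell_0$, the search stage has at least $Cn\log n$ iterations. By Lemma 3, it ends with $0^n$ and $1^n$ in the population with probability at least $1-1/n$. By Lemma 4, the epoch therefore covers the front with probability at least $1-2/n$, whatever happened before.

By Lemma 1 with $V=0$, all epochs up to $\ell_0+i$ together cost $O(3^in\log n)$. The case $i=0$ gives the high-probability bound. Moreover, $E[F]\le\sum_{i\ge0}(2/n)^i\,O(3^in\log n)=O(n\log n)$. ∎

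## C Runtime Guarantees for OJZJ

### C.1 Proof of Lemma 6

Let $Z_i$ be the number of individuals at position $u$ after $i$ iterations. We first show that

$$\Pr[Z_d\ge2^{\alpha d}/2]\ge1/8.\tag{2}$$

This is trivial for $d=0$. For $0<u<n$, a mutation preserves the position with probability at least

$$\Big(1-\frac1n\Big)^n+\frac{u(n-u)}{n^2}\Big(1-\frac1n\Big)^{n-2}\ge\Big(1-\frac1n\Big)^{n-1}\ge\frac1e.$$

*General selection.* Let $X\in[0,1]$ be the fraction of the $Z_i$ individuals that have an offspring at position $u$. Given the past, $E[X]\ge q/e$. We have $Z_{i+1}\ge(1+X)Z_i$ and $1/(1+X)\le1-X/2$. Hence $E[1/Z_d]\le(1-q/(2e))^d\le2^{-qd/4}$, and Markov's inequality gives (2).

*Fair selection.* Here $Z_d$ stochastically dominates $Z'_d$, where $Z'_0=1$ and $Z'_{i+1}=Z'_i+\mathrm{Bin}(Z'_i,1/e)$. With $\lambda=1+1/e=2^\alpha$, we have $E[Z'_i]=\lambda^i$ and

$$E[(Z'_{i+1})^2]\le\lambda^2E[(Z'_i)^2]+\lambda^i/e.$$

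Thus $E[(Z'_d)^2]/\lambda^{2d}\le1+\frac1e\sum_{i\ge0}\lambda^{-i-2}=1+1/\lambda\le2$. The Paley–Zygmund inequality gives (2).

In iteration $d+1$, let $S$ of the $Z_d$ individuals be chosen for mutation. Given the past, $E[S]\ge qZ_d$. By concavity, position $u'$ is created with probability at least

$$E[1-e^{-\pi S}]\ge E[S/Z_d]\,(1-e^{-\pi Z_d})\ge\frac q2\min\{1,\pi Z_d\}.$$

Together with (2), this proves the lemma. ∎

### C.2 Proof of Lemma 7

We say that the position at distance $j$ from $a$ in the direction of $b$ has *depth* $j$. Suppose that $b$ has not yet appeared. Then every population contains $a$, by Lemma 10(a). Moreover, all individuals of depth in $[1..k-1]$ are strictly dominated within their combined population: by the inner individual at $a$, or by $1^n$ if $a=0$.

For $0\le j<j'\le k$, mutation leads from depth $j$ to depth $j'$ with probability at least

$$\pi(j,j')=\frac1e\binom{k-j}{j'-j}n^{-(j'-j)}.$$

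A *route* consists of depths $0=j_0<j_1<\dots<j_r=k$ and integers $d_0=0$ and $d_1,\dots,d_{r-1}\ge0$. We define

$$s_0=8,\qquad s_{i+1}=2^{d_i+1}s_i,\qquad\rho_i=\frac q{32}\min\{1,\pi(j_i,j_{i+1})2^{\alpha d_i}\}.$$

The *cost* of the route is

$$\kappa=\max_{0\le i<r}\ s_{i+1}\prod_{i'=i}^{r-1}\frac3{\rho_{i'}}.\tag{3}$$

Routes occur only in the analysis. The algorithm does not know them.

**Step 1: If some route has $h\kappa\le2^\ell$, then $b$ appears with probability at least $1-2e^{-h/4}$.**

Let $m_r=h$ and $m_i=\lceil2m_{i+1}/\rho_i\rceil\le3m_{i+1}/\rho_i$. By (3),

$$m_is_{i+1}\le2^\ell\quad\text{for all }i<r.\tag{4}$$

For $i\ge1$, a round *passes checkpoint $i$* if it has a combined population of size $s_i$ that contains depth $j_i$. Every round passes checkpoint $0$.

Let $1\le i<r$, and consider one of the first $m_i$ rounds that pass checkpoint $i$, at the moment it does so. Assume that $b$ has not appeared. The objective value $v$ of depth $j_i$ is then dominated, so lines 9 and 10 are executed for it. The counter $c(v,s_i)$ increases only in rounds that pass checkpoint $i$, so it is at most $m_i$. By (4), we obtain $L\ge2^\ell/m_i\ge s_{i+1}$.

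Hence the current combined population is kept, and the next $d_i$ iterations discard nobody. The iteration after these has a combined population of size $s_{i+1}$. By Lemma 6, the round passes checkpoint $i+1$ with probability at least $\rho_i$, given the past. The same holds for $i=0$, since $d_0=0$ and the round starts with position $a$ in a population of size $s_0$.

For $0\le i<r$, let $\mathcal E_i$ be the event that $b$ does not appear in the stage, at least $m_i$ rounds pass checkpoint $i$, and fewer than $m_{i+1}$ pass checkpoint $i+1$. We apply Lemma 11 to the first $m_i$ rounds that pass checkpoint $i$. A trial that does not take place before $b$ appears or the stage ends is counted as a success. Since $\rho_im_i\ge2m_{i+1}$, we get $\Pr[\mathcal E_i]\le e^{-m_{i+1}/4}$.

By (4), at least $m_0$ rounds pass checkpoint $0$. If $b$ does not appear, then no round passes checkpoint $r$, so some $\mathcal E_i$ occurs. As $m_{r-i}\ge2^ih$ and $h\ge3$, this has probability at most $\sum_{i\ge0}e^{-2^ih/4}\le2e^{-h/4}$.

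**Step 2: There is a route of cost $O(n^\theta)$.**

Let $j=\lfloor\theta\rfloor\in[1..k-1]$. We use the depths $0,j,j+1,k$, omitting the last step if $j+1=k$, and

$$d_1=\Big\lceil\frac{j+1-\theta}\alpha\log n\Big\rceil,\qquad d_2=\Big\lceil\frac{k-j-1}\alpha\log n\Big\rceil.$$

Then $\rho_0=\Omega(n^{-j})$, $\rho_1=\Omega(n^{j-\theta})$, and $\rho_2=\Omega(1)$. The sizes are as follows.

- $s_1=16$.
- $s_2=O(n^{(j+1-\theta)/\alpha})=O(n^j)$, because $\theta\ge1+(1-\alpha)(k-1)\ge1+(1-\alpha)j$.
- $s_3=O(n^{(k-\theta)/\alpha})=O(n^\theta)$, because $\theta\ge k/(1+\alpha)$.

So each term in (3) is $O(n^\theta)$.

**Step 3: There is a route of cost $2^{O(k)}n(n/k)^{k/(1+\alpha)}$.**

We use all depths, $j_i=i$. With $x_i=n/(k-i)\in[2,n]$, we have $\pi(i,i+1)=1/(ex_i)$. Let $G=\prod_{i<k}x_i=n^k/k!\le(en/k)^k$. Let $j\ge1$ be minimal with $A:=\prod_{i<j}x_i\ge G^{1/(1+\alpha)}$. Then $A\le nG^{1/(1+\alpha)}$.

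For $i<j$, set $d_i=0$, which gives $\rho_i=\Omega(1/x_i)$. For $i\ge j$, set $d_i=\lceil\log(x_i)/\alpha\rceil$, which gives $\rho_i=\Omega(1)$. The terms in (3) with $i<j$ are at most $2^{O(k)}A$. Those with $i\ge j$ are at most $2^{O(k)}(G/A)^{1/\alpha}\le2^{O(k)}G^{1/(1+\alpha)}$.

By Steps 2 and 3, some route has cost at most $CB$ for suitable constants $C$ and $\Gamma$. Step 1 now proves the lemma. ∎

### C.3 Proof of Theorem 5

We always have $B\ge n$. For $k\ge3$, we have $B\ge n^2\log n$, since $3/(1+\alpha)>2$ and $(n/k)^k\ge(n/3)^3$.

Let $h\ge3$ and $2^\ell\ge ChB$ for a large constant $C$. Starting from any state, consider three consecutive epochs.

1. By Lemma 3, with probability at least $1-1/n$, epoch $\ell$ ends with a population containing position $n-k$ or $n$, and position $k$ or $0$.
2. Given this, Lemma 7 applies to each missing extreme. With Lemma 10(a), epoch $\ell+1$ ends with both $0^n$ and $1^n$ with probability at least $1-4e^{-h/4}$.
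3. Given this, Lemma 7 applies with $(a,b)=(0,k)$. With Lemma 10(b), the search stage of epoch $\ell+2$ ends with an inner individual with probability at least $1-2e^{-h/4}$. By Lemma 4, the spread stage then covers the front with probability at least $1-1/n$.

So the three epochs fail with probability at most $6e^{-h/4}+2/n$. By Lemma 1 with $V=2k-2$, all epochs up to $\ell+2$ together cost $O(k\ell^22^\ell)$. Taking $h=\lceil4\ln n\rceil$ and the smallest admissible $\ell$ gives the high-probability bound.

For the expectation, take $h=24$ and the smallest admissible $\ell$. Each successive block of three epochs fails with conditional probability at most $1/32$. The bound $k\ell^22^\ell$ grows by a factor of at most $16$ per block. Hence

$$E[F]\le\sum_{i\ge0}32^{-i}16^i\,O(kB\log^2B)=O(kB\log^2B).$$

Finally, $B\le n^\theta$ and $\log B\le k\log n$. ∎

## D Bounding the Power of All Size Rules

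We may assume $N_0\le T$. We stop the run before the first iteration that would bring the number of evaluations above $T$, and set $P_t=\emptyset$ and $N_t=0$ from then on. Thus $\sum_tN_t\le T$, and only iterations $t<T$ occur. It suffices to bound the probability that the stopped run creates $1^n$.

Let $\mathcal F_t$ be the history up to and including the choice of $P_t$. Let $I_t$ be the number of inner individuals in $P_t$.

Call $x$ *high* if $1\le|x|_0<k$. *Cohort $t$* consists of the high offspring of inner parents in iteration $t$ and, recursively, the high offspring of its members. Let $H_{t,d}$ be the part of cohort $t$ that lies in $P_{t+1+d}$. Let $\mathcal A_{t,d}$ be the event that a member of $H_{t,d}$ creates $1^n$ in iteration $t+1+d$. We set

$$K=4^{k+2},\qquad D=\lceil\log(K\min\{T,M\})\rceil+1=O(\log n).$$

### D.1 Three Estimates for Cohorts

**Lemma 12.** *With probability $1-O(1/n)$, for all $t<T$ and $d\le D$,*

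$$H_{t,d}\ne\emptyset\quad\text{implies}\quad N_{t+1+d}\ge2^dI_t/K.\tag{5}$$

*In this case, $H_{t,d}=\emptyset$ for all $t$ and all $d\ge D$.*

*Proof.* Consider an inner parent with $k-1+i$ zeros, where $i\ge1$. Its offspring has fewer than $k$ zeros with probability at most $\binom{k-1+i}in^{-i}\le(k/n)^i\le k/n$. By symmetry, the offspring fails to be inner with probability at most $2k/n$.

Fix $t$ and let $\sigma=\frac12\log n$. Define $Y_i=(2^iI_t/I_{t+i})^\sigma$ if $I_t\ge1$ and no inner individual is discarded in iterations $t,\dots,t+i-1$. Otherwise let $Y_i=0$. Stopping the run counts as discarding everyone.

Suppose that $Y_i>0$, and let $X$ be the fraction of inner parents in iteration $t+i$ whose offspring is not inner. If $Y_{i+1}>0$, then $I_{t+i+1}\ge(2-X)I_{t+i}$. By convexity on $[0,1]$,

$$Y_{i+1}\le Y_i(1-X/2)^{-\sigma}\le Y_i(1+2^\sigma X).$$

Since $2^\sigma=\sqrt n$ and $E[X\mid\mathcal F_{t+i}]\le2k/n$, we get $E[Y_i]\le(1+2k/\sqrt n)^i\le2$ for $i\le D+1$.

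If $H_{t,d}\neq\emptyset$, then each of $P_{t+1},\dots,P_{t+1+d}$ contains a valley individual. Inner individuals strictly dominate valley individuals, so none of them was discarded in iterations $t,\dots,t+d$. A violation of (5) therefore implies $Y_{d+1}\ge K^\sigma=n^{k+2}$. Markov's inequality and a union bound over the $O(n^k\log n)$ pairs $(t,d)$ prove the first claim.

A nonempty $H_{t,D}$ would require $I_t\ge1$, and hence a population larger than $\min\{T,M\}$. This is impossible, and a cohort that has died out stays empty. ∎

For $\beta\in[1/n,1/2]$, define

$$W_{t,d}=\sum_{x\in H_{t,d}}\beta^{|x|_0},\qquad\mu_\beta=\exp\Big(-1+\beta+\frac{2k}{\beta n}\Big).$$

If $y$ is the offspring of a parent with $z$ zeros, the independence of the bits gives

$$E[\beta^{|y|_0}]\le\Big(\beta+\frac1n\Big)^z\Big(1-\frac{1-\beta}n\Big)^{n-z}\le\begin{cases}(2\beta)^k&\text{if }z\ge k,\\ \mu_\beta\,\beta^z&\text{if }z<k.\end{cases}\tag{6}$$

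For $\beta=\log(n)/n$ and for $\beta=1/\log n$, we have $1+\mu_\beta=2^\alpha+O(1/\log n)$.

**Lemma 13.** *For all $t$, $d$, and $\beta\in[1/n,1/2]$, we have $\Pr[\mathcal A_{t,d}\mid\mathcal F_t]\le(2\beta)^k(1+\mu_\beta)^dI_t$.*

*Proof.* Selection can only remove members of a cohort. So for any size rule, (6) yields

$$E[W_{t,0}\mid\mathcal F_t]\le(2\beta)^kI_t,\qquad E[W_{t,d+1}\mid\mathcal F_{t+1+d}]\le(1+\mu_\beta)W_{t,d}.$$

A parent $x$ creates $1^n$ with probability at most $n^{-|x|_0}\le\beta^{|x|_0}$. Hence $\Pr[\mathcal A_{t,d}\mid\mathcal F_t]\le E[W_{t,d}\mid\mathcal F_t]$, and the claim follows. ∎

**Lemma 14.** *There is a constant $K'$ such that, with probability $1-O(1/n)$, for all $t<T$ and $d\le D$,*

$$|H_{t,d}|\le K'\,2^{\alpha d}I_t\log^{k+1}n.$$

*Proof.* Let $\beta=1/\log n$ and $\Lambda=1+(1+\beta)\mu_\beta$. Then $\Lambda^d=O(2^{\alpha d})$ for $d\le D$.

Put $\gamma_d=\beta\Lambda^{-d}$. For $w\in[0,1]$ and $0\le\gamma\le\beta$, we have $e^{\gamma w}\le1+(1+\beta)\gamma w$. By (6), the offspring $y$ of a high parent $x$ thus satisfies

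$$E[\exp(\gamma_{d+1}\beta^{|y|_0})]\le\exp\big((1+\beta)\gamma_{d+1}\mu_\beta\,\beta^{|x|_0}\big).$$

The offspring are independent, and $H_{t,d+1}$ consists of members of $H_{t,d}$ and of their offspring. Therefore

$$E[\exp(\gamma_{d+1}W_{t,d+1})\mid\mathcal F_{t+1+d}]\le\exp(\gamma_{d+1}\Lambda W_{t,d})=\exp(\gamma_dW_{t,d}).$$

As $W_{t,0}\le I_t$, it follows that $E[\exp(\gamma_dW_{t,d})\mid\mathcal F_t]\le e^{\beta I_t}$. By Markov's inequality, except with probability $n^{-k-2}$,

$$W_{t,d}\le\Lambda^d\big(I_t+(k+2)\ln(n)\log(n)\big).$$

We have $|H_{t,d}|\le W_{t,d}\log^{k-1}n$, and the cohort is empty unless $I_t\ge1$. A union bound over $(t,d)$ completes the proof. ∎

### D.2 Proof of Theorem 8

With probability $1-o(1/n)$, all initial individuals are inner and none of the at most $n^k$ mutations flips $n-2k$ or more bits. In this case, the first copy of $1^n$ must be created by an inner parent or by a member of a cohort. Inner parents contribute a probability of at most $Tn^{-k}$.

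Let $\mathcal G$ be the event that the conclusions of Lemmas 12 and 14 hold. We obtain

$$\Pr[F\le T]\le O(1/n)+Tn^{-k}+\sum_{d<D}p_d,\qquad\text{where }p_d=\sum_t\Pr[\mathcal A_{t,d}\cap\mathcal G].\tag{7}$$

*Young cohorts.* Lemma 13 with $\beta=\log(n)/n$, together with $\sum_tI_t\le T$, gives

$$p_d=O(Tn^{-k}2^{\alpha d}\log^kn).\tag{8}$$

Summing over $d<D$ bounds the sum in (7) by $O(Tn^{-k}\min\{T,M\}^\alpha\log^kn)$.

*Old cohorts.* On $\mathcal G$, Lemmas 12 and 14 imply

$$|H_{t,d}|\le KK'\,2^{-(1-\alpha)d}N_{t+1+d}\log^{k+1}n.$$

Whether this inequality holds is determined by $\mathcal F_{t+1+d}$. Given $\mathcal F_{t+1+d}$, each member of $H_{t,d}$ creates $1^n$ with probability at most $1/n$. Since $\sum_tN_{t+1+d}\le T$, we get

$$p_d=O(Tn^{-1}2^{-(1-\alpha)d}\log^{k+1}n).\tag{9}$$

We use (8) for $2^d\le n^{k-1}$ and (9) for $2^d>n^{k-1}$. Both geometric sums are $O(Tn^{-k+\alpha(k-1)}\log^{k+1}n)$. Together with the previous bound, this proves the first claim.

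*Oblivious rules.* After conditioning on the schedule, all $N_t$ are deterministic. By (5), the event $\mathcal A_{t,d}\cap\mathcal G$ implies $I_t\le K2^{-d}N_{t+1+d}$. This inequality is now determined by $\mathcal F_t$.

We apply Lemma 13 with $\beta=4k/n$, for which $\mu_\beta=e^{-1/2+4k/n}\le0.7$. This gives

$$p_d\le\sum_t(8k/n)^k\,1.7^d\,K2^{-d}N_{t+1+d}=O(0.85^d\,Tn^{-k}).$$

Summing over $d$ in (7) proves the second claim. ∎
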